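# SQUARE-ROOT RATES FOR NON-QUASI-NEWTON METHODS: LOCAL FOR DFP TYPE, GLOBAL FOR BFGS TYPE WITH A STABLE HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Song and Wang generalized the DFP update by putting a weight in the secant equation. We show that this weight can lower the order of the iteration count. Let the Hessian lie between $mI$ and $MI$, put $\kappa=M/m$, and start from the matrix $MI$.

For unit steps on quadratics we classify all fixed weight sequences of period two. If one weight equals 1 and the other exceeds 1, then $O(\sqrt\kappa\log(1/\epsilon))$ iterations give relative accuracy $\epsilon$ in every dimension, which is the optimal dimension-free order. For every other pair, DFP included, some problem in two variables needs at least order $\kappa$ iterations.

When the larger weight is triggered by Goldstein's test, the square-root bound holds near the minimizer of a function with Lipschitz Hessian. It comes with a second bound $O(n\log\kappa+\log(1/\epsilon))$ and with superlinear convergence.

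For the companion class of BFGS type with Goldstein line search, which contains BFGS itself, we prove the global bound $O(\sqrt\kappa\log(1/\epsilon)+\Gamma\log^2(1/\epsilon))$. Here $\Gamma$ bounds the ratio of any two Hessians on the initial level set.

## PROPOSAL OF THE ALGORITHMS

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $mI\preceq\nabla^2f\preceq MI$, and put $\kappa=M/m$. A variable metric method keeps a positive definite matrix $B_k=H_k^{-1}$ and sets

$$s_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$.

Zhang, Song and Wang [1] studied the update of DFP type

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{Q_k}, \tag{1.3}$$

$$Q_k=t\,s_k^Ty_k+2\tau\,(f_{k+1}-f_k-g_k^Ts_k), \tag{1.4}$$

with $t,\tau\ge0$ bounded and $t+\tau$ bounded away from zero. Their step lengths obey the Goldstein conditions

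$$f_{k+1}\le f_k+\rho\,g_k^Ts_k, \tag{1.5}$$

$$f_{k+1}\ge f_k+\sigma\,g_k^Ts_k, \tag{1.6}$$

where $0<\rho<\sigma<1$. We call $w_k=Q_k/s_k^Ty_k$ the *weight*. Then $B_{k+1}s_k=w_ky_k$, and $w_k=1$ gives DFP. Such weights go back to Huang [2], Biggs [3], and Yuan and Byrd [4].

The convergence theorem of [1] needs extra hypotheses on the iterates, and it does not say whether any weight does better than $w_k=1$. There is room to do better. Liu, Wang, Wen, Yuan and Zhang [5] showed that DFP with Wolfe steps can fail on a uniformly convex function. Powell [6] showed that DFP with unit steps can take order $\kappa$ iterations on a quadratic in two variables.

We study three algorithms. Each starts from $B_1=MI$ and stops if a gradient vanishes. The first two vary $t$ from step to step and take $\tau=0$.

**Algorithm A**

Step 1. Choose $x_1$ and two positive weights $w_1,w_2$. Put $w_{k+2}=w_k$ for all $k$, and set $k=1$.

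Step 2. Take the step (1.2) with $\alpha_k=1$, and update by (1.3) with $Q_k=w_ks_k^Ty_k$.

Step 3. Increase $k$ by 1 and return to Step 2.

The second algorithm departs from DFP only when (1.6) reports that a unit step was too short. It responds by changing the next weight, and it performs no line search.

**Algorithm B**

Step 1. Choose $x_1$ and set $k=1$.

Step 2. Take a unit step from $x_k$, and update by (1.3) with weight $w_k=1$.

Step 3. If (1.6) holds with $\sigma=2/3$, increase $k$ by 1 and return to Step 2.

Step 4. Take a unit step from $x_{k+1}$, and update by (1.3) with weight $w_{k+1}=5/4$. Increase $k$ by 2 and return to Step 2.

The one or two iterations between successive entries to Step 2 form a *single block* or a *double block*.

The third algorithm uses the update of BFGS type, which appears as an auxiliary matrix in [1, (2.19)].

**Algorithm C**

Step 1. Choose $x_1$ and set $k=1$.

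Step 2. Take the step (1.2) with any $\alpha_k>0$ satisfying (1.5) and (1.6).

Step 3. With $Q_k$ from (1.4), set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+Q_k\frac{y_ky_k^T}{(s_k^Ty_k)^2}. \tag{1.7}$$

Increase $k$ by 1 and return to Step 2.

The closest earlier bounds for unit steps are those of Rodomanov and Nesterov [7, 8]. They proved the local linear factor $1-1/(2\kappa)$ for DFP and BFGS, in a neighbourhood whose scaled radius is of order $1/\kappa$. Their superlinear estimates take effect after order $n\kappa\log\kappa$ iterations for DFP and $n\log\kappa$ for BFGS. For BFGS with inexact line search, the dimension-free global bounds in [9, 10] are of order $\kappa\log(1/\epsilon)$.

No deterministic first-order method has a dimension-free bound of order below $\sqrt\kappa\log(1/\epsilon)$, even on quadratics [11]. This order is attained by Nesterov's method [12]. On quadratics it is also attained by conjugate gradients, and hence by variable metric methods with exact searches [2]. Quasi-Newton matrices have also been placed inside an outer acceleration scheme [13].

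Algorithms A–C use neither exact searches nor an outer scheme, and they do not need $m$. Theorem 1 determines when Algorithm A has the optimal order on quadratics. Theorem 2 proves that order for Algorithm B in a neighbourhood of scaled radius of order $1/\kappa$. Theorem 3 proves it globally for Algorithm C, up to a term that measures the variation of the Hessian. We know of no earlier square-root bound for DFP or BFGS updates with unit or Goldstein steps.

## LEMMAS AND THEIR PROOFS

Let $x^*$ be the minimizer, $G=\nabla^2f(x^*)$ and $F_k=f_k-f(x^*)$. Condition (a) is assumed throughout, and (b) only for Algorithm B.

(a) $f$ is twice continuously differentiable, $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, $m>0$, and $\kappa=M/m\ge2$.

(b) $\|G^{-1/2}\nabla^2f(x)G^{-1/2}-I\|\le K\|G^{1/2}(x-x^*)\|$ for all $x$.

An $L$-Lipschitz Hessian satisfies (b) with $K=L/m^{3/2}$, and a quadratic satisfies it with $K=0$. Our upper bounds are trivial once $x^*$ is reached, so in proving them we assume that the iterates involved differ from $x^*$.

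Write $\|v\|_A^2=v^TAv$ and

$$J_k=\int_0^1\nabla^2f(x_k+\xi s_k)\,d\xi,\qquad \gamma_k=g_k^TH_kg_k,\qquad S_k=s_k^Ty_k .$$

Then $y_k=J_ks_k$.

The rest of this section concerns (1.3) with unit steps. These iterations are affine invariant, so we normalize:

$$x^*=0,\qquad G=I,\qquad I\preceq B_1\preceq\kappa I. \tag{2.1}$$

Let $\bar H_k$ be the sum of the first two terms on the right of (1.3), and define

$$\lambda_k=\frac{\gamma_k}{S_k},\qquad \mu_k=\frac{S_k}{y_k^TH_ky_k},\qquad R_k=\frac{(\gamma_k-S_k)^2}{S_k},$$

$$u_k=\bar H_kg_{k+1},\qquad p_k=g_{k+1}^Tu_k,\qquad a_k=\|u_k\|_{J_k}^2 .$$

On a quadratic, $\lambda_k$ is the exact step length. The recursion for $\gamma_k$ below goes back to Powell [14] and is used in [1]. The quantity $p_k$ is central in [5].

**Lemma 1**

We have

$$u_k=\mu_kH_ky_k-s_k,\qquad u_k^Ty_k=0,\qquad p_k=\min_\xi\|g_{k+1}+\xi y_k\|_{H_k}^2=\gamma_k-\mu_kS_k, \tag{2.2}$$

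$$s_{k+1}=-u_k+\frac{\lambda_k-1}{w_k}s_k,\qquad \gamma_{k+1}=p_k+\frac{R_k}{w_k},\qquad \|s_{k+1}\|_{J_k}^2=a_k+\frac{R_k}{w_k^2}. \tag{2.3}$$

If $H_k\preceq hJ_k^{-1}$, then $\mu_k\ge1/h$ and $a_k\le hp_k$.

Let $\hat s_k$ be the unit vector along $J_k^{1/2}s_k$. Put $P_k=I-\hat s_k\hat s_k^T$ and $\hat B_k=J_k^{-1/2}B_kJ_k^{-1/2}$. Then $\hat s_k^T\hat B_k\hat s_k=\lambda_k$, and

$$J_k^{-1/2}B_{k+1}J_k^{-1/2}=P_k\hat B_kP_k+w_k\hat s_k\hat s_k^T,\qquad \det H_{k+1}=\frac{\mu_k}{w_k}\det H_k. \tag{2.4}$$

Proof. Substitute $\bar H_ky_k=0$, $H_kg_k=-s_k$ and $s_k^Tg_{k+1}=S_k-\gamma_k$ in the definitions. This gives (2.2) and (2.3). The two inequalities follow from $y_k^TJ_k^{-1}y_k=S_k$ and $0\preceq\bar H_k\preceq hJ_k^{-1}$.

In variables where $J_k=I$ we have $y_k=s_k$. The matrix $\bar H_k$ is then a Schur complement of $H_k$, so it inverts the compression of $B_k$ to $s_k^\perp$. This gives both formulas in (2.4). ∎

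**Lemma 2**

Let $f$ be quadratic and let all weights lie in $[1,\kappa]$. Then $F_k$ is nonincreasing and $F_k\le\kappa\gamma_k$. If $w_k=1$ and $w_{k+1}=\theta$, then

$$F_{k+2}\le F_k-\tfrac12\lambda_k\gamma_k,\qquad \gamma_{k+2}\le\Big(1-\frac{1-1/\theta}{\lambda_k}\Big)\gamma_k. \tag{2.5}$$

Proof. By (2.4), $I\preceq B_j\preceq\kappa I$ for all $j$. Hence $F_j\le\kappa\gamma_j$ and $F_j-F_{j+1}=\gamma_j-S_j/2\ge\gamma_j/2$. Since $\gamma_{k+1}\ge R_k$,

$$F_k-F_{k+2}\ge\gamma_k-\tfrac12S_k+\tfrac12R_k=\tfrac12\lambda_k\gamma_k .$$

Lemma 1 with $h=1$ and $w_k=1$ gives

$$0\le p_{k+1}\le\gamma_{k+1}-S_{k+1}=p_k-a_k\le\gamma_k-S_k .$$

It follows that

$$R_{k+1}S_{k+1}\le(\gamma_k-S_k)^2=R_kS_k\le S_{k+1}S_k,$$

so $R_{k+1}\le S_k$. Therefore $\gamma_{k+2}=p_{k+1}+R_{k+1}/\theta\le\gamma_k-S_k+S_k/\theta$. ∎

Thus a pair of steps reduces $F$ strongly when $\lambda_k$ is large, and reduces $\gamma$ strongly when $\lambda_k$ is small. The second gain vanishes for DFP, where $\theta=1$. The next lemma combines the two gains.

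**Lemma 3**

Let $F,F',\gamma,\gamma',\lambda,c_1,c_2$ be positive, with $F\le\kappa\gamma$, and let $0\le c_3\le2\sqrt{c_1c_2}$. Suppose that

$$F'\le F-c_1\lambda\gamma,\qquad \gamma'\le\Big(1-\frac{c_2}{\lambda}+\frac{c_3}{\sqrt\kappa}\Big)\gamma .$$

Put $U=1/F+1/(\kappa\gamma)$ and $U'=1/F'+1/(\kappa\gamma')$. Then

$$\frac1F\le U\le\frac2F,\qquad U'\ge\Big(1+\frac{\sqrt{c_1c_2}-c_3/2}{\sqrt\kappa}\Big)U. \tag{2.6}$$

Proof. The first claim follows from $F\le\kappa\gamma$. Convexity of $1/x$ and the arithmetic–geometric mean inequality give

$$U'-U\ge\frac{c_1\lambda\gamma}{F^2}+\frac{c_2}{\kappa\lambda\gamma}-\frac{c_3}{\kappa^{3/2}\gamma}\ge\frac{2\sqrt{c_1c_2}-c_3}{\sqrt\kappa\,F}.$$

Now use $1/F\ge U/2$. ∎

**Lemma 4**

Suppose that $\{w_1,w_2\}$ is not of the form $\{1,\theta\}$ with $\theta>1$. Then there is $c>0$, depending only on the weights, with the following property. For every sufficiently large $\kappa$ there are $x_1\in R^2\setminus\{0\}$ and $I\preceq B_1\preceq\kappa I$ such that the iteration of Algorithm A on $f=\|x\|^2/2$ has $F_k\ge cF_1$ for $1\le k\le c\kappa$.

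Proof. Constants in this proof may depend on the weights.

*The map in two variables.* For $k\ge2$ put $w=w_{k-1}$ and $w'=w_k$. In an orthonormal basis whose first vector lies along $s_{k-1}$, we have $B_k=\mathrm{diag}(w,b)$ and $x_k=(\xi,\zeta)$. Put

$$p=\zeta^2/b,\qquad z=\frac{|\xi|}{w\sqrt p},\qquad \omega=1/b .$$

Then

$$S_k=p(z^2+\omega),\qquad \gamma_k=p(1+wz^2),\qquad y_k^TH_ky_k=p(z^2/w+\omega^2),\qquad 2F_k=p(b+w^2z^2).$$

By Lemma 1, the values at the next iteration are

$$b_+=b+w-\lambda_k,\qquad p_+=\gamma_k-\mu_kS_k,\qquad z_+^2=\frac{R_k}{w'^2p_+}.$$

Near any point with $\omega=0$, $z>0$ and $1+(w-1)z^2\ne0$, the map $(z,\omega)\mapsto(z_+,\omega_+)$ is smooth, and

$$z_+=\frac{|1+(w-1)z^2|}{w'z}+O(\omega),\qquad b_+=b+O(1),\qquad p_+=(1+O(\omega))p. \tag{2.7}$$

At $\omega=0$, the derivative of $\log z_+$ with respect to $\log z$ is $1-2/(1+(w-1)z^2)$.

*Fixed points at $\omega=0$.* We look for a fixed point $z_*$ of the two-step map and denote its multiplier by $\chi$. Up to exchanging $w$ and $w'$ there are four cases.

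(i) $w=w'=1$. The two-step map is the identity, and we take $z_*=1$.

(ii) $(w-1)(w'-1)>0$. Take $z_*^2=(w'-1)/(w-1)$. Then $z_*\mapsto1/z_*\mapsto z_*$. The multiplier $\chi=(1-2/w)(1-2/w')$ differs from 1 because $w+w'\ne2$.

(iii) $w<1\le w'$ and $(1-w)(w'-1)<ww'$. The equation

$$1-w-w'r=wr-(w'-1)r^2$$

has a root $r\in(0,(1-w)/w')$, as one sees by comparing its sides at the endpoints. Let $z_*^{-2}$ be the common positive value of the two sides. Then

$$1+(w-1)z_*^2=-w'rz_*^2,\qquad 1+(w'-1)(rz_*)^2=wrz_*^2 .$$

Hence $z_*\mapsto rz_*\mapsto z_*$. With $X=2/(rz_*^2)$ we get $\chi=(1+X/w')(1-X/w)<1$.

(iv) $w<1<w'$ and $(1-w)(w'-1)\ge ww'$. Here take $B_1=2I$. Then $x_2=x_1/2$ and $x_{k+1}=(1-1/w_{k-1})x_k$ for $k\ge2$. Two consecutive factors have a product of modulus at least 1, so the lemma holds in this case.

*Orbits that stay near $z_*$.* In case (i), start from $z=1$ and $b=\kappa/2$. Each pair of steps changes $z$ by $O(1/\kappa)$ and $b$ by $O(1)$.

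In cases (ii) and (iii), since $\chi\ne1$, the implicit function theorem gives a smooth function $z_*(\omega)$ that is fixed by the first component of the two-step map. Over two steps, $d=z-z_*(\omega)$ becomes

$$\big(\chi+O(|d|+\omega)\big)d+O(\omega^2).$$

If $|\chi|\le1$, start from $d=0$ and $b=\kappa/2$. While $|d|\le1/\kappa$ and $|b-\kappa/2|\le\kappa/4$, each pair of steps increases $|d|$ by $O(\kappa^{-2})$ at most. If $|\chi|>1$, the two-step map is locally invertible, and its inverse has the same form with multiplier $1/\chi$. We apply the same argument to the inverse and read the orbit forwards.

In each of the cases (i)–(iii) we obtain an orbit whose length is a fixed fraction of $\kappa$. Along it, $b\in[\kappa/4,3\kappa/4]$ and $z$ lies between two positive constants. By (2.7), $F$ changes by at most a constant factor.

*The first step.* Discard the first point if necessary, so that the orbit begins at $x_2=(\xi,\zeta)$ with $B_2=\mathrm{diag}(w_1,b)$. Define

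$$B_1=I+\frac{b-1}{\zeta^2}x_2x_2^T,\qquad s_1=\Big(-\frac{\zeta^2}{(b-1)\xi},\,0\Big),\qquad x_1=x_2-s_1 .$$

Then $B_1s_1=-x_1$, and (2.4) produces $B_2$. For large $\kappa$ we have $\|B_1\|=b+O(1)\le\kappa$ and $\|s_1\|=O(\|x_2\|/\sqrt\kappa)$. ∎

We now turn to Algorithm B on nonquadratic functions. Put $\eta_k=K\max(\|x_k\|,\|x_{k+1}\|)$, so that $\|J_k-I\|\le\eta_k$. Let $\delta>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ are now absolute and do not depend on $\delta$. The next two lemmas assume that, for some $N\ge1$,

$$\eta_k\le\delta/\kappa\quad(1\le k\le N),\qquad \sum_{k=1}^N\eta_k\le\delta. \tag{2.8}$$

This assumption will be verified in Theorem 2.

**Lemma 5**

For $k\le N+1$,

$$(1-O(\delta))I\preceq B_k\preceq(1+O(\delta))\kappa I,\qquad F_k/\kappa\le\gamma_k\le3F_k. \tag{2.9}$$

For $k\le N$,

$$1-O(\delta)\le\lambda_k\le2\kappa,\qquad F_k-F_{k+1}\ge\gamma_k/3. \tag{2.10}$$

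A block starting at $k\le N$ has $\lambda_k\le3/2+O(\delta)$ if it is single, and $\lambda_k\ge3/2-O(\delta)$ if it is double.

Proof. By (2.4), bounds $\beta J_k\preceq B_k\preceq\beta'J_k$ with $\beta\le1$ and $\beta'\ge5/4$ pass to $B_{k+1}$. Converting from $I$ to $J_k$ and back costs a factor $(1+\eta_k)/(1-\eta_k)$. The product of these factors is $1+O(\delta)$, which gives the bounds on $B_k$.

By (b), $\|g_k\|^2=(2+O(\delta))F_k$, and (2.9) follows. The other claims follow from $\gamma_k=s_k^TB_ks_k$ and Taylor's formula

$$F_k-F_{k+1}=\gamma_k-\tfrac12(1+O(\delta))S_k .$$

∎

**Lemma 6**

Let successive blocks start at $k$ and at $l\le N+1$. Then

$$F_l\le F_k-\tfrac15\lambda_k\gamma_k,\qquad \gamma_l\le\Big(1-\frac1{6\lambda_k}+\frac{O(\delta)}{\sqrt\kappa}\Big)\gamma_k. \tag{2.11}$$

If $l\le N$, then also

$$S_l\le\tfrac23(1+v_k)^{12}S_k,\qquad\text{where } v_k=a_k/S_k. \tag{2.12}$$

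Proof. We omit the subscript $k$. By Lemma 5, Lemma 1 applies with $h=1+O(\delta)$. Therefore

$$p\le\gamma-(1-O(\delta))S,\qquad |p-a|\le p. \tag{2.13}$$

In a single block, $R=(\lambda-1)^2S\le(1/4+O(\delta))S$ and $\lambda\le5/3$. So (2.11) follows from (2.3), (2.10) and (2.13). Also $S_{k+1}\le(1+O(\delta))(1/4+v)S$, which implies (2.12).

Now let the block be double. Then $\lambda-1\ge1/2-O(\delta)$ and $R\ge S/5$. By (2.10),

$$F_k-F_{k+2}\ge\tfrac13(\gamma+R)=\tfrac13(\lambda^2-\lambda+1)S\ge\tfrac14\lambda\gamma .$$

Put $Z=\|s_{k+1}\|_J^2=a+R$ and $\Delta=\delta\sqrt Z/\kappa$. Since $Z\le4\lambda^2S$ and $\lambda\le2\kappa$,

$$\Delta=O(\delta\sqrt S),\qquad \Delta=O(\delta\sqrt{\gamma/\kappa}). \tag{2.14}$$

The vector $d=(J_{k+1}-J)s_{k+1}$ has norm $O(\Delta)$, and $S_{k+1}=(1+O(\delta/\kappa))Z$. Since $\gamma_{k+1}-Z=p-a$, (2.13) and (2.14) give

$$\sqrt{R_{k+1}}\le(1+O(\delta))\frac p{\sqrt R}+O(\Delta)\le(1+O(\delta))\sqrt S. \tag{2.15}$$

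Because $w_k=1$, we have $(B_{k+1}-J)s=0$. So (2.3) gives

$$g_{k+2}=(J_{k+1}-B_{k+1})s_{k+1}=(B_{k+1}-J)u+d. \tag{2.16}$$

Also $g_{k+1}=B_{k+1}u-(\lambda-1)y$, whence $u^TB_{k+1}u=p$. Consequently

$$\|(B_{k+1}-J)u\|_{H_{k+1}}^2\le p-2a+(1+O(\delta))a\le p .$$

By (2.2) and (2.14),

$$p_{k+1}\le\|g_{k+2}\|_{H_{k+1}}^2\le(\sqrt p+O(\Delta))^2\le p+O(\delta)\gamma/\sqrt\kappa .$$

Insert this, (2.13) and (2.15) in $\gamma_{k+2}=p_{k+1}+\frac45R_{k+1}$. This proves (2.11).

It remains to bound $a_{k+1}$. By (2.2), $u_{k+1}/\mu_{k+1}$ is the shortest vector of the form $H_{k+1}y_{k+1}-\xi s_{k+1}$ in the $J_{k+1}$-norm. By (2.16), the choice $\xi=1$ gives

$$H_{k+1}g_{k+2}=(I-H_{k+1}J)u+H_{k+1}d .$$

The operator $I-H_{k+1}J$ has $J$-norm at most 1. Hence

$$a_{k+1}\le\mu_{k+1}^2\big((1+O(\delta))v+O(\delta)\big)S .$$

Next, $s^Ty_{k+1}=(\lambda-1+O(\delta))S$. So (1.3) gives

$$y_{k+1}^TH_{k+1}y_{k+1}\ge(s^Ty_{k+1})^2/S\ge(1-O(\delta))R,$$

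and therefore $\mu_{k+1}\le(1+O(\delta))Z/R\le(1+O(\delta))(1+5v)$. Together with (2.3) and (2.15), this yields

$$S_{k+2}\le(1+O(\delta))(1+5v)^2\big(\tfrac{16}{25}+v\big)S .$$

Finally, $1+5v\le(1+v)^5$ and $\frac{16}{25}+v\le\frac{16}{25}(1+v)^2$, which proves (2.12). ∎

## CONVERGENCE RATE RESULTS

**Theorem 1.** Fix the two weights of Algorithm A, and consider quadratic functions satisfying (a).

(i) If $\{w_1,w_2\}=\{1,\theta\}$ with $1<\theta\le\kappa$, then in every dimension, from every starting point and for every $k\ge1$,

$$F_{k+1}\le2\left(1+\sqrt{\frac{1-1/\theta}{2\kappa}}\right)^{-\lfloor(k-1)/2\rfloor}F_1. \tag{3.1}$$

(ii) If $\{w_1,w_2\}$ is not of the form $\{1,\theta\}$ with $\theta>1$, then there is $c>0$, depending only on the weights, with the following property. For every sufficiently large $\kappa$, some quadratic in two variables and some starting point give

$$F_k\ge cF_1>0\qquad(1\le k\le c\kappa). \tag{3.2}$$

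Proof. For (i), the first $k$ steps contain at least $\lfloor(k-1)/2\rfloor$ consecutive pairs with weights $(1,\theta)$. Apply Lemmas 2 and 3 to each pair, with $c_1=1/2$, $c_2=1-1/\theta$ and $c_3=0$. The remaining steps do not increase $F$.

For (ii), take the problem of Lemma 4. Up to a change of variables, it is the problem with Hessian $MB_1^{-1}$ and initial matrix $MI$, and this Hessian satisfies (a). ∎

Part (ii) contains the slow behaviour of DFP found by Powell [6]. It also covers every fixed choice of $(t,\tau)$ in (1.4), because the weight on a quadratic is then the constant $t+\tau$. It does not cover weights that are tuned to $\kappa$.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Assume (a), (b) and

$$K\|G^{1/2}(x_1-x^*)\|\le c_0/\kappa. \tag{3.3}$$

Then every step of Algorithm B satisfies (1.5) with $\rho=1/3$, and for all $k\ge1$,

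$$F_{k+1}\le2\Big(1+\frac1{6\sqrt\kappa}\Big)^{-\lfloor k/2\rfloor}F_1, \tag{3.4}$$

$$F_{k+1}\le\kappa^{30n}e^{-k/20}F_1. \tag{3.5}$$

Only finitely many weights differ from 1. Unless the algorithm terminates, $x_k\to x^*$ Q-superlinearly.

Proof. We use the normalization (2.1).

*The bound (3.4).* Suppose that (2.8) holds for some $N$. The first $k\le N$ steps contain at least $\lfloor k/2\rfloor$ complete blocks. Apply Lemma 3 to (2.11), noting that $1/\sqrt{30}-O(\delta)\ge1/6$. Together with (2.10), this gives (3.4) for $k\le N$.

For $k\le N+1$ we have $F_k=(1+O(\delta))\|x_k\|^2/2$. Moreover, (2.9) gives $\|x_{N+2}\|\le3\|x_{N+1}\|$. Hence there are absolute constants $C,c>0$ such that

$$\eta_k\le Cc_0\kappa^{-1}e^{-ck/\sqrt\kappa}\qquad(k\le N+1).$$

If $c_0$ is small enough, (2.8) therefore holds for $N+1$. It holds for $N=1$ because $\|x_2\|\le3\|x_1\|$. By induction, (2.8) and (3.4) always hold, and (2.10) gives the claim about (1.5).

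*The bound (3.5).* We use the function of Byrd and Nocedal [15], applied to the inverse matrix:

$$\psi_k=\mathrm{tr}(J_kH_k)-\log\det(J_kH_k)-n\ge0 .$$

Put $\nu_k=\|H_ky_k\|_{J_k}^2/y_k^TH_ky_k$. By (2.2), $1+v_k=\mu_k\nu_k$. With $J_k$ held fixed, the update changes $\psi_k$ by

$$-\nu_k+\frac1{w_k}-\log\frac{\mu_k}{w_k}\le-\log(1+v_k)+\Big(\frac1{w_k}-1+\log w_k\Big).$$

The last bracket is 0 for $w_k=1$ and is less than $1/40$ for $w_k=5/4$. Replacing $J_k$ by $J_{k+1}$ adds $O(n(\eta_k+\eta_{k+1}))$, and $\psi_1\le n\log\kappa+O(n\delta)$. Summing over the steps of the first $j$ blocks gives

$$\sum_k\log(1+v_k)\le2n\log\kappa+j/40 .$$

Let the next block start at $l$. Multiplying the inequalities (2.12) gives

$$S_l\le\big(\tfrac23\big)^je^{3j/10}\kappa^{24n}S_1\le e^{-j/10}\kappa^{24n}S_1 .$$

By Lemma 5, $F_l\le2\kappa^2S_l$ and $S_1\le4F_1$. Taking $j=\lfloor k/2\rfloor$ and using $\kappa\ge2$ proves (3.5).

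*Superlinear convergence.* Let $\Theta_k$ be the trace of the positive part of $\hat B_k-\frac54I$. By (2.4),

$$J_k^{-1/2}B_{k+1}J_k^{-1/2}-\tfrac54I\preceq P_k\big(\hat B_k-\tfrac54I\big)_+P_k .$$

Hence

$$\Theta_{k+1}\le\Theta_k-\big(\lambda_k-\tfrac54\big)_++O\big(n\kappa(\eta_k+\eta_{k+1})\big).$$

The errors are summable, and each double block starts with $\lambda_k\ge3/2-O(\delta)$. So there are finitely many double blocks.

From then on the method is DFP, and the argument of Dennis and Moré [16] applies. Put $E_k=\hat B_k-I$. By (2.4), $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\hat s_k\|^2$ up to summable errors. Thus $E_k\hat s_k\to0$, and

$$\|g_{k+1}\|=\|(J_k-B_k)s_k\|=o(\|s_k\|)=o(\|x_k\|).$$

By uniform convexity, $\|x_{k+1}\|=o(\|x_k\|)$. ∎

Theorem 2 is local unless $f$ is quadratic, and we make no global claim for (1.3). The update (1.7) does admit a global result, without (b). Let $\Gamma$ be the least number such that

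$$\nabla^2f(x)\preceq\Gamma\,\nabla^2f(z)\qquad\text{whenever } f(x),f(z)\le f_1. \tag{3.6}$$

This is a Hessian stability constant, of the kind used for Newton's method in [17]. It satisfies $1\le\Gamma\le\kappa$ and is unchanged by linear changes of variables. For example, if $f(x)=\sum_i\phi_i(b_i^Tx)$ and every $\phi_i''$ lies in $[1,\beta]$, then $\Gamma\le\beta$ however ill-conditioned the vectors $b_i$ are.

**Theorem 3.** Assume (a). Let the parameters in (1.4), which may vary with $k$, satisfy $t,\tau\ge0$ and $0<t_0\le t+2\tau\le\theta$, where $\theta\ge1$. Then from every starting point and for every $N\ge1$, Algorithm C satisfies

$$F_{N+1}\le6\exp\Big(-\frac{cN}{\sqrt{\kappa+\Gamma N}}\Big)F_1,\qquad c^2=\frac{\rho(1-\sigma)t_0e^{-\theta}}{2\theta}. \tag{3.7}$$

In particular, for $0<\epsilon\le1/2$, it reaches $F_k\le\epsilon F_1$ within

$$O\big(\sqrt\kappa\log(1/\epsilon)+\Gamma\log^2(1/\epsilon)\big)$$

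iterations. The implied constant depends only on $\rho,\sigma,t_0,\theta$.

Proof. We work in the original variables. Convexity and (1.6) give

$$(1-\sigma)\alpha_k\gamma_k\le f_{k+1}-f_k-g_k^Ts_k\le S_k .$$

Hence

$$t_0(1-\sigma)\alpha_k\gamma_k\le Q_k\le\theta S_k. \tag{3.8}$$

We first bound the step lengths by Powell's trace and determinant argument [18]. Since $\|y_k\|^2\le MS_k$, each update increases $\mathrm{tr}\,B_k$ by at most $\theta M$. It multiplies $\det B_k$ by $Q_k/s_k^TB_ks_k\ge t_0(1-\sigma)/\alpha_k$. Moreover,

$$\log\det(B_{N+1}/M)\le\mathrm{tr}(B_{N+1}/M)-n\le\theta N .$$

So the geometric mean of $\alpha_1,\dots,\alpha_N$ is at least $t_0(1-\sigma)e^{-\theta}$, and

$$\sum_{k=1}^N\sqrt{\alpha_k}\ge N\sqrt{t_0(1-\sigma)e^{-\theta}}. \tag{3.9}$$

Next put $e_k=x_k-x^*$ and $D_k=e_k^TB_ke_k$. The level set in (3.6) is convex and contains all the iterates. Taylor's formula at $x^*$ therefore gives $e_k^TJ_je_k\le2\Gamma F_k$ for all $j$ and $k$.

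The last term of (1.7) is at most $\theta J_k$, so $B_k\preceq MI+\theta\sum_{j<k}J_j$. Consequently

$$D_k\le AF_k\quad(k\le N+1),\qquad\text{where } A=2(\kappa+\theta\Gamma N). \tag{3.10}$$

The first two terms of (1.7) add up to $B_k-g_kg_k^T/\gamma_k$. This matrix annihilates $s_k$, so its quadratic form has the same value at $e_{k+1}$ as at $e_k$. Since $g_k^Te_k\ge F_k$,

$$D_{k+1}\le D_k-\frac{F_k^2}{\gamma_k}+2\theta\Gamma F_k. \tag{3.11}$$

Let $V_k=F_k+D_k/A$, so that $F_k\le V_k\le2F_k$ by (3.10). From (1.5) and (3.11),

$$V_{k+1}\le V_k-\rho\alpha_k\gamma_k-\frac{F_k^2}{A\gamma_k}+\frac{F_k}N\le\Big(1-\sqrt{\frac{\rho\alpha_k}{A}}+\frac1N\Big)V_k .$$

Multiplying these inequalities gives

$$F_{N+1}\le2\exp\Big(1-\sqrt{\rho/A}\sum_{k=1}^N\sqrt{\alpha_k}\Big)F_1 .$$

Now (3.9) and $A\le2\theta(\kappa+\Gamma N)$ yield (3.7). ∎

The choice $t=1$, $\tau=0$ is the classical BFGS method. For it, (3.8) also follows from the curvature condition $g_{k+1}^Ts_k\ge\sigma g_k^Ts_k$, so Theorem 3 holds for BFGS with Wolfe steps as well. The theorem improves on the order $\kappa\log(1/\epsilon)$ of [9, 10] when $\Gamma\log(1/\epsilon)$ is small compared with $\kappa$. It gives no improvement when $\Gamma$ is of order $\kappa$.
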